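\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\Pb}{\overline{\mathbb P}{}^{y}}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sw}{\mathsf w}
\DeclareMathOperator{\sgn}{sgn}

\title{Conditioning Degenerate Diffusion Models:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
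\maketitle

\begin{abstract}
Ayd{\i}n and Ba\c{s}ar showed that a regression of noise increments recovers the minimum-energy control that conditions a degenerate diffusion, provided the equation is well posed and the conditional law has a square-integrable density. We remove both hypotheses. The regression converges, in $L^1(dt)$ in probability, if and only if some control produces the conditional law, and it then converges almost everywhere to the minimal one. We next show that regressing only the \emph{signs} of the increments gives a sampler that converges in total variation exactly when the conditional law is locally absolutely continuous. The original loss does not have this property. Finally, both conditions are automatic for coefficients in a Denjoy--Carleman class if and only if the class is quasianalytic. Every other class contains a planar diffusion whose endpoint reveals its whole path with probability close to one.
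\end{abstract}

\section{Introduction}

A common way to sample a diffusion given an observation of its endpoint is to learn a drift correction from unconditioned trajectories \cite{AB,Pid}. Consider the $n$-dimensional equation
\begin{equation}\label{eq:s}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad 0\le t\le T,
\end{equation}
with a $d$-dimensional Brownian motion $B$, a matrix $\sigma$ of arbitrary rank, and an observation $Y=G(X_T)$. We seek a control $v$ for which
\begin{equation}\label{eq:s2}
dX'_t=\bigl(b(t,X'_t)+\sigma(t,X'_t)v_t\bigr)dt+\sigma(t,X'_t)\,dW_t,
\qquad X'_0\sim\mathcal L(X_0\mid Y=y),
\end{equation}
has the law of $X$ given $Y=y$.

Ayd{\i}n and Ba\c{s}ar \cite[Theorem 1]{AB} identify the control of least energy through the degenerate Tweedie formula
\begin{equation}\label{eq:tw}
u(t,X_t,y)=\lim_{\eps\downarrow0}\EE\Bigl[\frac1\eps\int_t^{t+\eps}P_s\,dB_s\Bigm|X_t,Y=y\Bigr],
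\end{equation}
where $P_s$ projects onto $(\ker\sigma(s,X_s))^\perp$. They assume that \eqref{eq:s} has bounded coefficients and is strongly and weakly well posed. Their main restriction is that, on each $[0,r]$ with $r<T$, the conditional law has a square-integrable density with respect to the unconditioned law.

Degeneracy easily destroys this density. Take $Y=X_T$. If $X_t=X_0+(B_t,0)$ with $X_0$ standard Gaussian in $\RR^2$, the two laws are singular already at time $0$. If $X_t=B_{t\wedge T/2}$, they are singular from time $T/2$ on, and the control has infinite energy. In both cases a Brownian bridge drift solves the problem. We therefore ask when \eqref{eq:tw} holds, when a learned control gives a consistent sampler, and for which coefficients there is nothing to check.

\section{Related Work and Contributions}

\subsection{Related Work}

The limit \eqref{eq:tw} is a mean forward derivative in the sense of Nelson. F\"ollmer \cite{Fol} obtained such limits in $L^2$ under finite entropy; see \cite{Leo,CCGL} for more general reference processes. Replacing square integrability in \cite{AB} by finite entropy is thus essentially known. For drifts of \emph{integrable} variation there are classical differentiation theorems \cite{AF,AK}, and the Hopf-type maximal inequality that we use belongs to that theory. Our results assume no moment of the drift, and they come with converses.

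Conditioning is an initial enlargement of filtration \cite{Bau}. Jacod's absolute continuity criterion \cite{Jac} gives the existence of a drift, and finite expected energy corresponds to finite information \cite{ADI,ABZ}. Conditioned elliptic diffusions whose drifts have infinite energy are constructed in \cite{Ish}. These works do not study the recovery of the drift by regression. The losses in \cite{Pid} need smooth coefficients and a nondegenerate Malliavin matrix.

We borrow several further ideas. The projected noise and its representation property come from \cite{Ust,AB}, and Lemma~\ref{lem:noise} is a form of Cherny's theorem on joint uniqueness \cite{Che}. Bounding a regression target is a basic device of robust statistics \cite{Hub}. The link between total variation and the pathwise $L^2$ distance of drifts is classical \cite[Chapter V]{JS}. The positive half of Theorem~\ref{thm:qa} combines the theorems of Nagano, Sussmann and H\"ormander \cite{Nag,Sus,Hor}, in the spirit of \cite{IK}; a quasianalytic Nagano theorem appears in \cite{Fur}.

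\subsection{Contributions}

\begin{enumerate}
\item We replace the well-posedness and density hypotheses of \cite[Theorem 1]{AB} by a necessary and sufficient condition (Theorem~\ref{thm:main}). The result covers singular conditional laws, infinite energy and the closed interval $[0,T]$. It also gives almost everywhere convergence, and minimality among all controls on all probability spaces.
\item We introduce a sign loss whose sampler is well posed and converges in total variation under the weakest possible condition (Theorem~\ref{thm:sign}). Under the same condition, the sampler built on \eqref{eq:tw} can be asymptotically singular to its target (Theorem~\ref{thm:fail}).
\item We show that, among Denjoy--Carleman classes, quasianalyticity is exactly what makes these results unconditional (Theorem~\ref{thm:qa}).
\end{enumerate}

\section{Notation}

We take $(X,B)$ to be the coordinate process on $\Omega=C([0,T];\RR^{n+d})$, with law $\PP$. Paths are frozen after $T$. Let $\cF^0_t(X)=\sigma\{X_s:s\le t\}$ and $\cG^0_t=\sigma\{X_s,B_s:s\le t\}$. Their usual augmentations under the measure in use are $\cF_t(X)$ and $\cG_t$. Put $\mu_0=\mathcal L(X_0)$ and
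\[
\PP_x=\PP(\,\cdot\mid X_0=x),\qquad \PP^y=\PP(\,\cdot\mid Y=y),\qquad
\Pb=\int\PP_x\,\PP^y(X_0\in dx).
\]
Thus $\Pb$ is the uncontrolled process started from the conditional initial law. We write $\EE^y$ for expectation under $\PP^y$, and ``a.e.\ $y$'' refers to the law of $Y$. The total variation distance on $\cF^0_r(X)$, with values in $[0,1]$, is $d_r$. The standard normal distribution function is $\Phi$, and $\sgn$ acts componentwise. An \emph{It\^o process} is a continuous semimartingale whose finite-variation part and bracket are absolutely continuous in time.

Let $\sigma_t=\sigma(t,X_t)$, let $\sigma_t^\dagger$ be its pseudoinverse, and set
\[
P_t=\sigma_t^\dagger\sigma_t,\qquad M_t=X_t-X_0-\int_0^tb(s,X_s)\,ds,\qquad
N_t=\int_0^tP_s\,dB_s=\int_0^t\sigma_s^\dagger\,dM_s .
\]
The stochastic integrals are taken under $\PP$. We fix a version of $N$ that is a Borel functional of $X$ with continuous paths.

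All expectations given $(X_t,Y)=(x,y)$ are computed with one kernel, obtained by disintegrating $dt\otimes d\PP$ along $(t,X_t,Y)$. The two regression functions are
\begin{align*}
u^\eps(t,x,y)&=\eps^{-1}\,\EE[N_{t+\eps}-N_t\mid X_t=x,Y=y],\\
s^\eps(t,x,y)&=\sqrt{\pi/(2\eps)}\;\EE[\sgn(B_{t+\eps}-B_t)\mid X_t=x,Y=y].
\end{align*}
We put $u^\eps=0$ on the null set where the kernel does not integrate $\sup_t|N_t|$, so that $u^\eps$ is continuous in $\eps$. Let $u=\lim_{\eps\downarrow0}u^\eps$ where a finite limit exists, and $u=0$ elsewhere. For fixed $y$ we abbreviate $u_t=u(t,X_t,y)$, and likewise $u^\eps_t$ and $s^\eps_t$.

\section{Loss Functions without Integrability Conditions}\label{sect:loss}

This section states the regression formulae. They rest on two differentiation theorems, given in Section~\ref{sect:diff}. All proofs are in the appendix.

\begin{assumption}[Existence]\label{ass:1}
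The maps $b$ and $\sigma$ are Borel and bounded on bounded sets, and $(X,B)$ is a weak solution of \eqref{eq:s} under $\PP$.
\end{assumption}

\begin{assumption}[State feedback]\label{ass:2}
The process $X$ is Markov, and $Y=G(X_T)$ for a Borel map $G:\RR^n\to\RR^k$.
\end{assumption}

Both assumptions hold throughout the paper.

\begin{definition}[Realization]
A \emph{realization} of $\PP^y$ on $[0,r]$ is a solution $(X',W,v)$ of \eqref{eq:s2} on some filtered probability space, where $W$ is a Brownian motion, $v$ is predictable, $\int_0^r|v_t|\,dt<\infty$ a.s., and $X'_{[0,r]}$ has law $\mathcal L(X_{[0,r]}\mid Y=y)$.
\end{definition}

\begin{theorem}[Degenerate Tweedie formula, sharp form]\label{thm:main}
For a.e.\ $y$ and every $r\in(0,T]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\PP^y$ has a realization on $[0,r]$.
\item[(ii)] Along some sequence $\eps\downarrow0$, the random elements $(u^\eps_t)_{t\le r}$ of $L^1([0,r];\RR^d)$ converge in $\PP^y$-probability.
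\end{enumerate}
When they hold, so do the following statements.
\begin{enumerate}
\item[(a)] We have $\lim_{\eps\downarrow0}u^\eps_t=u_t=P_tu_t$, $dt\otimes d\PP^y$-a.e.\ on $[0,r]\times\Omega$.
\item[(b)] There is a realization with $v_t=u(t,X'_t,y)$.
\item[(c)] We have $\int_0^r|u^\eps_t-u_t|^pdt\to0$ in $\PP^y$-probability for $p=1$, and for every $p\in(1,2)$ such that $\int_0^r|u_t|^pdt<\infty$ a.s. If $\EE^y\int_0^r|u_t|^2dt<\infty$, then $u^\eps\to u$ in $L^2([0,r']\times\Omega,dt\otimes d\PP^y)$ for all $r'<r$.
\item[(d)] For every realization and every $\cF^0(X)$-predictable weight $\rho_t(X)\in[0,\infty)$,
\begin{equation}\label{eq:pyth}
\EE\int_0^r\rho_t(X')|v_t|^2dt=\EE^y\int_0^r\rho_t(X)|u_t|^2dt+\EE\int_0^r\rho_t(X')\,|v_t-u(t,X'_t,y)|^2dt .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the square-integrable case]
A square-integrable density has finite entropy, which gives a realization of finite expected energy on each $[0,r]$, $r<T$ \cite{Leo,AB}. Parts (b)--(d), with $\rho=1$, then give the $L^2$ limit and the unique minimum-energy control of \cite[Theorem 1]{AB}. If all realizations have infinite expected energy, \eqref{eq:pyth} still singles out $u$: the weight $\rho=(1+|u|^2)^{-1}$ makes the minimal cost finite. Both examples of the introduction satisfy (i) with $r=T$.
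\end{remark}

Uniqueness is needed only when we use the raw noise $B$ or simulate the controlled equation.

\begin{assumption}[Uniqueness in law]\label{ass:3}
For $\mu_0$-a.e.\ $x$, all weak solutions of \eqref{eq:s} started at $x$ have the same state law.
\end{assumption}

\begin{corollary}[Other targets]\label{cor:targets}
Under Assumption~\ref{ass:3}, one may replace $N$ by $B$ in the definition of $u^\eps$. Without that assumption, if $\EE\sup_t|X_t-X_0|<\infty$, then for a.e.\ $y$ condition (i) implies
\[
\lim_{\eps\downarrow0}\EE\Bigl[\frac{X_{t+\eps}-X_t}{\eps}\Bigm|X_t,Y=y\Bigr]=b(t,X_t)+\sigma_tu_t
\qquad dt\otimes d\PP^y\text{-a.e.\ on }[0,r]\times\Omega .
\]
\end{corollary}

We now turn to sampling. A Girsanov change of measure produces a law dominated by $\Pb$, and domination survives limits in total variation. No sampler of this kind can therefore converge in total variation before time $T$ unless
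\begin{equation}\label{AC}
\PP^y\ll\Pb\quad\text{on }\cF^0_r(X)\text{ for every }r<T. \tag{AC}
\end{equation}
For deterministic $X_0$ this is Jacod's condition. It implies (i) for all $r<T$, by Lemma~\ref{lem:real}. The sign regression needs nothing beyond \eqref{AC}.

\begin{theorem}[Sign Tweedie formula]\label{thm:sign}
Let Assumption~\ref{ass:3} hold. For a.e.\ $y$ and every $\eps>0$, equation \eqref{eq:s2} with $v_t=s^\eps(t,X'_t,y)$ has a weak solution on $[0,T]$, and its state law $\widehat\PP^{y,\eps}$ is unique. Moreover,
\[
\lim_{\eps\downarrow0}d_r(\widehat\PP^{y,\eps},\PP^y)=0\ \text{ for all }r<T
\qquad\text{if and only if \eqref{AC} holds.}
\]
In that case, for all $r<T$, we have $\int_0^r|u_t|^2dt<\infty$ $\PP^y$-a.s.\ and
\begin{equation}\label{eq:sign}
\int_0^r|s^\eps_t-u_t|^2dt\longrightarrow0\quad\text{in }\PP^y\text{-probability}.
\end{equation}
\end{theorem}

The function $s^\eps$ minimizes
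\[
\mathcal L_\eps(v)=\EE\int_0^r\Bigl|v(t,X_t,Y)-\sqrt{\pi/(2\eps)}\,\sgn(B_{t+\eps}-B_t)\Bigr|^2dt ,
\]
so only the target in \cite[Algorithm 1]{AB} has to be changed. Exact minimization is not required.

\begin{corollary}[Approximate minimizers]\label{cor:approx}
Let Assumption~\ref{ass:3} hold, let \eqref{AC} hold for a.e.\ $y$, and fix $r<T$. Suppose that each $v^\eps$ is a bounded Borel function and that $\mathcal L_\eps(v^\eps)-\mathcal L_\eps(s^\eps)\to0$. Then the $d_r$-distance between $\PP^y$ and the law of \eqref{eq:s2} with feedback $v^\eps(\cdot,\cdot,y)$ tends to $0$ in mean over $y$.
\end{corollary}

\section{Applications}

\subsection{Analytic and Smooth Coefficients}

Let $(\sw_k)_{k\ge0}$ be nondecreasing and log-convex, with $\sw_0=1$ and $\sup_{k\ge1}(\sw_{k+1}/\sw_k)^{1/k}<\infty$. The Denjoy--Carleman class $C^{\sw}$ consists of the smooth $f$ that satisfy a bound $|\partial^\alpha f|\le C^{1+|\alpha|}|\alpha|!\,\sw_{|\alpha|}$ on each compact set. The choice $\sw_k=1$ gives the real analytic functions, and $\sw_k=(k!)^s$ with $s>0$ gives the Gevrey classes.

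These classes are stable under products, derivatives, composition and solution of ordinary differential equations. A class is \emph{quasianalytic} if a member on an interval that is flat at one point vanishes identically. By the Denjoy--Carleman theorem, this holds exactly when $\sum_k\sw_{k-1}/(k\sw_k)=\infty$. See \cite[Section 2]{KMR} and \cite[Section 1.3]{HorBook} for these facts.

\begin{theorem}[Quasianalytic dichotomy]\label{thm:qa}
\leavevmode
\begin{enumerate}
\item[(a)] Let $C^{\sw}$ be quasianalytic, let $b,\sigma\in C^{\sw}(\RR^{1+n})$, and let $X$ solve \eqref{eq:s} on $[0,T]$ with any initial law. Then \eqref{AC} holds for every Borel $G$ and a.e.\ $y$.
\item[(b)] Let $C^{\sw}$ be non-quasianalytic and let $\eta>0$. There is $g\in C^{\sw}(\RR^2)$, bounded and with bounded derivatives of all orders, such that for
\begin{equation}\label{eq:ex}
dX^1_t=dB_t,\qquad dX^2_t=g(t,X^1_t)\,dt,\qquad X_0=0,
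\end{equation}
and $Y=X^2_T$, the law $\PP^y$ is a Dirac mass for a set of $y$ of probability at least $1-\eta$. For a.e.\ such $y$ there is no realization on any $[0,r]$, and for a.e.\ $t$ the family $u^\eps_t$ has no finite limit.
\end{enumerate}
\end{theorem}

Assumptions~\ref{ass:2} and~\ref{ass:3} are automatic for smooth coefficients. Hence both Tweedie formulae hold on $[0,T)$ for every nonexplosive analytic equation, with no rank or bracket condition. Part (b) shows that smoothness alone cannot replace condition (i).

\subsection{A Model on Which the Linear Loss Fails}

The next result shows that $p=2$ cannot be allowed in the first statement of Theorem~\ref{thm:main}(c). It also shows that $u^\eps$ cannot replace $s^\eps$ in Theorem~\ref{thm:sign}.

\begin{theorem}\label{thm:fail}
There are an equation \eqref{eq:s} in $\RR^3$ with $C_b^\infty$ coefficients, $X_0=0$ and $T=1$, a Borel map $G$, and a sequence $\eps_j\downarrow0$ with the following properties. Condition \eqref{AC} holds for a.e.\ $y$. For a set of $y$ of probability at least $1/2$,
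\[
\int_0^{1/4}|u^{\eps_j}_t|^2dt\to\infty\quad\PP^y\text{-a.s.},
\qquad d_{1/4}(\QQ_j,\PP^y)\to1,
\]
whenever $\QQ_j$ is the state law of a weak solution of \eqref{eq:s2} on $[0,1/4]$ with feedback $u^{\eps_j}(\cdot,\cdot,y)$.
\end{theorem}

\section{Differentiation of Conditional Increments}\label{sect:diff}

The regression uses increments that are not stopped, so a rare event can affect its value on typical paths. This is the obstacle to localization. We get past it because a stopping time falls in $(t,t+\eps]$ only for a set of $t$ of length at most $\eps$.

Let $(\cH_t)$ be a filtration satisfying the usual conditions under a probability $\QQ$. For an integrable measurable process $A$, let $D^\eps A_t$ be the optional version of $\eps^{-1}\EE[A_{t+\eps}-A_t\mid\cH_t]$.

\begin{theorem}\label{thm:diff}
Let $U$ be continuous, adapted and frozen after $T$, with $\EE\sup_t|U_t|<\infty$. Let $r\le T$ and $\varpi(\eps)=\sup_{|t-s|\le\eps}|U_t-U_s|$. Let $a$ be progressive, with $\int_0^r|a_t|\,dt<\infty$ a.s. Then $U-\int_0^\cdot a_t\,dt$ is a local martingale on $[0,r]$ if and only if $\int_0^r|D^\eps U_t-a_t|\,dt\to0$ in probability along some sequence $\eps\downarrow0$. In that case:
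\begin{enumerate}
\item[(a)] $D^\eps U\to a$ holds $dt\otimes d\QQ$-a.e.\ on $[0,r]$ as $\eps\downarrow0$ through the rationals.
\item[(b)] If $p\ge1$, $\int_0^r|a_t|^pdt<\infty$ a.s.\ and $\eps^{1-p}\EE[\varpi(\eps)^p]\to0$, then $\int_0^r|D^\eps U_t-a_t|^pdt\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:diff}.\end{proof}

For Brownian paths, the condition on $\varpi$ holds for $p<2$ and fails at $p=2$. Taking signs caps the target at order $\eps^{-1/2}$, which is just enough to reach $p=2$.

\begin{theorem}\label{thm:diffsign}
Let $U=W+\int_0^\cdot a_t\,dt$ on $[0,R]$, where $W$ is a real $(\cH_t)$-Brownian motion and $a$ is progressive with $\int_0^Ra_t^2dt<\infty$ a.s. Put $S^\eps_t=\sqrt{\pi/(2\eps)}\,\EE[\sgn(U_{t+\eps}-U_t)\mid\cH_t]$. Then $\int_0^r|S^\eps_t-a_t|^2dt\to0$ in probability for every $r<R$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:diff}.\end{proof}

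\section{Conclusion}

Increment regression finds the conditioning control whenever one exists. Sign regression gives a sampler that is consistent in total variation whenever a Girsanov sampler can be. Both conditions hold automatically for quasianalytic coefficients and can fail for smooth ones. Our results concern population losses and continuous-time samplers; finite-sample and time-discretization errors are not treated.

\appendix

\section{Auxiliary Results}

Both $\PP^y$ and $\Pb$ average to $\PP$, so a $\PP$-null set is null under both for a.e.\ $y$. The pair $(X,B)$ remains a weak solution under $\PP_x$ for $\mu_0$-a.e.\ $x$ (see \cite[Appendix C]{AB} and localize), and hence under $\Pb$ for a.e.\ $y$.

We use two facts about a semimartingale that is adapted to a smaller filtration \cite[Chapters II and IV]{Pro}. It is a semimartingale there as well, by Stricker's theorem. Bounded integrands that are predictable in the smaller filtration have the same integral in both.

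Since $\PP^y$ may be singular to $\PP$, we first check that the relations between $X$ and $N$ survive conditioning.

\begin{lemma}\label{lem:vers}
For a.e.\ $y$ and every $r\le T$, the following hold.
\begin{enumerate}
\item[(1)] Under $\PP^y$, the process $N$ is $\cF(X)$-adapted, and its increments after time $t$ are a.s.\ functions of $X_{[t,T]}$. For $\alpha<1/2$, its $\alpha$-H\"older norm has moments of all orders.
\item[(2)] For a.e.\ $t$ and every $\PP^y$-integrable functional $F$ of $X_{[t,T]}$, we have $\EE^y[F\mid\cF_t(X)]=\EE[F\mid X_t,Y=y]$. In particular, $u^\eps=D^\eps N$ for $(\cF(X),\PP^y)$.
\item[(3)] In every realization, $N(X')=\int P_t(X')(dW_t+v_t\,dt)$. Under $\Pb$, $N=\int P\,dB$.
\item[(4)] If $N$ is an $(\cF(X),\PP^y)$-semimartingale on $[0,r]$, its bracket is $\int P_t\,dt$. If it is an It\^o process, then $N=\int P\,dN$ and $M=\int\sigma\,dN$ on $[0,r]$ under $\PP^y$.
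\end{enumerate}
\end{lemma}

\begin{proof}
(1) The measurability statements hold under $\PP$. They pass to $\PP^y$ at rational times, and then to all times by continuity. The bracket $\int P_t\,dt$ is uniformly Lipschitz, so Kolmogorov's criterion gives the moments under $\PP$. Disintegrate, using countably many exponents.

(2) For fixed $t$, Assumption~\ref{ass:2} makes $X_{[0,t]}$ and $X_{[t,T]}$ conditionally independent given $(X_t,Y)$. Test this with countably many functionals and apply Fubini's theorem. This gives the claim with $\cF^0_t(X)$ in place of $\cF_t(X)$. Since $L^2(\PP^y)$ is separable, the two $\sigma$-fields agree up to null sets for all but countably many $t$. The same is true of $\cG^0_t$ and $\cG_t$.

(3) and (4). Let $U\in\{M,N\}$, let $H$ be bounded and $\cF^0(X)$-predictable, and let $J=\int H\,dU$ under $\PP$. Choose uniformly bounded elementary $\cF^0(X)$-predictable processes $H^i$ such that $H^i\to H$ $dt\otimes d\PP$-a.e.\ and $\int H^i\,dU\to J$ uniformly, $\PP$-a.s. Elementary integrals are path functionals, so both limits persist under $\PP^y$ and $\Pb$ for a.e.\ $y$. Now consider any filtered space on which the state is adapted and has one of these two laws, and on which $U$ is an It\^o process. Dominated convergence for stochastic integrals shows that the functional $J$ equals the integral $\int H\,dU$ computed there.

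Apply this to the countably many pairs
\[
(U,H)=(M,\sigma^\dagger\one_{\{\|\sigma^\dagger\|\le k\}}),\qquad (N,\sigma\one_{\{\|\sigma\|\le k\}}),\qquad (N,P).
\]
Along a subsequence of $k$, the first two families of integrals converge uniformly to $N$ and $M$ respectively, $\PP$-a.s. These limits also persist. In a realization, the first family equals $\int P\one_{\{\|\sigma^\dagger\|\le k\}}(dW+v\,dt)$, and $k\to\infty$ gives (3). The case of $\Pb$ is identical, with $v=0$. The other pairs give the two identities in (4). Finally, $\int P_t\,dt$ is the $\PP$-a.s.\ uniform limit of the quadratic sums of $N$ along a fixed sequence of partitions. This identifies the bracket under $\PP^y$.
\end{proof}

\begin{lemma}\label{lem:real}
For a.e.\ $y$ and every $r\le T$, a realization on $[0,r]$ exists if and only if
\begin{equation}\label{eq:dec}
N=L+\int_0^\cdot a_t\,dt\quad\text{on }[0,r],
\end{equation}
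where $L$ is an $(\cF(X),\PP^y)$-local martingale and $a$ is predictable with $\int_0^r|a_t|\,dt<\infty$ a.s. In that case $L$ is a square-integrable martingale, $Pa=a$, and $a$ is the control of a realization. Condition \eqref{AC} implies \eqref{eq:dec} for all $r<T$.
\end{lemma}

\begin{proof}
In a realization, $N(X')$ is an It\^o process by Lemma~\ref{lem:vers}(3). It is therefore a continuous semimartingale $L+A$ in $\cF(X')$. Fix a component $i$ and put $C_t=t+\int_0^t|dA^i|$. Write $dt=h\,dC$ and $dA^i=f\,dC$ with $h$ and $f$ predictable, and let $H=\sgn(f)\one_{\{h=0\}}$. Since $H_t=0$ for a.e.\ $t$, we have $\int H\,dN^i=0$ in the larger filtration, and hence in $\cF(X')$. Also $\int H\,dL^i=0$, because the bracket of $L$ is absolutely continuous. Thus $\int\one_{\{h=0\}}|f|\,dC=0$, which says that $A^i$ is absolutely continuous. The existence of \eqref{eq:dec} depends only on the state law, so it holds under $\PP^y$.

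Conversely, assume \eqref{eq:dec}. By Lemma~\ref{lem:vers}(4), $L$ has the bounded bracket $\int P_t\,dt$, and $Pa=a$. Adjoin an independent Brownian motion $W^\circ$. By L\'evy's theorem, $W=L+\int(I-P)\,dW^\circ$ is a Brownian motion. Since $\sigma(I-P)=0$, we get $M=\int\sigma\,dN=\int\sigma\,dW+\int\sigma a\,dt$. Thus $(X,W,a)$ is a realization.

Under $\Pb$, the process $N$ is a continuous martingale with bracket $\int P_t\,dt$. An absolutely continuous change of measure gives it a drift of the form $\int P_t\beta_t\,dt$ \cite[Theorem III.3.24]{JS}. This proves the last claim.
\end{proof}

Under Assumption~\ref{ass:3}, disintegration gives uniqueness in law for the initial law $\mu_0$, and for $\mathcal L(X_0\mid Y=y)$ for a.e.\ $y$. The representation theorem \cite[Theorem III.4.29]{JS} (compare \cite{Ust} and \cite[Theorem 4]{AB}) then applies under $\PP$ and under $\Pb$. It says that every $\cF(X)$-martingale has the form
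\begin{equation}\label{eq:rep}
f_0(X_0)+\int_0^\cdot\langle\xi_t,dB_t\rangle,
\end{equation}
where $\xi$ is $\cF(X)$-predictable, $P\xi=\xi$, and $\int_0^T|\xi_t|^2dt<\infty$ a.s.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{ass:3} hold. Given $X$, the process $B-N$ is centered Gaussian, with independent increments and covariance $\int_0^t(I-P_s)\,ds$. This holds under $\PP$, and under $\PP^y$ and $\Pb$ for a.e.\ $y$.
\end{lemma}

\begin{proof}
For a deterministic step function $f$, put
\[
\mathcal E_t=\exp\Bigl(i\int_0^t\langle(I-P_s)f_s,dB_s\rangle+\frac12\int_0^t|(I-P_s)f_s|^2ds\Bigr).
\]
This is a bounded $(\cG,\PP)$-martingale, and it has zero covariation with every process \eqref{eq:rep}. Hence $\EE[F\mathcal E_T]=\EE[F]$ for all bounded functionals $F$ of $X$. So $\EE[\mathcal E_T\mid X]=1$, which gives the conditional characteristic function. As $X_0$ and $Y$ are functions of $X$, conditioning on them does not change the law of $B$ given $X$.
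\end{proof}

The last lemma is Jacod's criterion \cite{Jac}, applied conditionally on $X_0$.

\begin{lemma}\label{lem:dom}
Let $V=X_T$ or $V=Y$. Suppose that, for $\mu_0$-a.e.\ $x$ and every $r<T$, some nonrandom $\sigma$-finite measure dominates $\PP_x(V\in\cdot\mid\cF^0_r(X))$ a.s. Then \eqref{AC} holds for a.e.\ $y$.
\end{lemma}

\begin{proof}
Under $\PP_x$, the pair $(X_{[0,r]},V)$ has a density with respect to the product of its first marginal and the dominating measure. Dividing by the marginal density of $V$ gives a density with respect to the product of its two marginals. This domination passes to $(X_{[0,r]},Y)$. Integrating in $x$ yields $\PP^y(d\omega)\PP(Y\in dy)\ll\Pb(d\omega)\PP(Y\in dy)$, with $\omega$ restricted to $\cF^0_r(X)$. Now disintegrate in $y$, for rational $r$.
\end{proof}

\section{Proofs of the Theorems in Section~\ref{sect:diff}}\label{app:diff}

\begin{lemma}[Maximal inequality]\label{lem:max}
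Let $A\ge0$ be nondecreasing and right-continuous, not necessarily adapted, with $\EE A_\infty<\infty$. Let $A^*$ be the supremum of $D^\eps A$ over rational $\eps>0$. Then $(dt\otimes\QQ)(t\le T,\ A^*_t>\lambda)\le\EE A_\infty/\lambda$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Fix $h>0$, an integer $\ell$ and $\theta\in[0,h)$, and put $t_k=\theta+kh$. Call $k$ \emph{bad} if $t_k\le T$ and $D^{jh}A_{t_k}>\lambda$ for some $1\le j\le\ell$. Let $j(k)$ be the least such $j$. Select the first bad index. After selecting $k$, select the first bad index that is at least $k+j(k)$, and continue.

The intervals $[k,k+j(k))$ with $k$ selected are disjoint and cover all bad indices. The event $E_{k,j}=\{k\text{ is selected},\ j(k)=j\}$ lies in $\cH_{t_k}$. Therefore
\[
\lambda h\,\EE\,\#\{\text{bad }k\}\le\sum_{k,j}\lambda jh\,\QQ(E_{k,j})\le\sum_{k,j}\EE\bigl[(A_{t_{k+j}}-A_{t_k})\one_{E_{k,j}}\bigr]\le\EE A_\infty .
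\]
Averaging over $\theta$ gives the stated bound for $\max_{j\le\ell}D^{jh}A$. Let $\ell\to\infty$, and then take $h=1/i!$ with $i\to\infty$.
\end{proof}

For a progressive $f\in L^p(dt\otimes d\QQ)$ that vanishes after $T$, put $\mathsf A^\eps f=D^\eps\int_0^\cdot f_s\,ds$. Then
\begin{equation}\label{eq:avg}
\mathsf A^\eps f\to f\quad\text{in }L^p,\text{ and a.e.\ as $\eps\downarrow0$ through the rationals.}
\end{equation}
The first limit follows from Jensen's inequality and continuity of translations in $L^p$. The second is clear for adapted $f'$ whose paths share a Lipschitz constant. Such $f'$ approximate $f$ in $L^1$: truncate $f$ and average it over $[t-\delta,t]$. Since
$\limsup_\eps|\mathsf A^\eps f-f|\le(\int_0^\cdot|f-f'|\,ds)^*+|f-f'|$, Lemma~\ref{lem:max} completes the proof of \eqref{eq:avg}.

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
By dominated convergence $\EE\varpi(\eps)\to0$, so $p=1$ always satisfies the hypotheses of (b). For $p$ as in (b), let
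\[
\tau=r\wedge\inf\Bigl\{t:|U_t-U_0|+\int_0^t(|a_s|+|a_s|^p)\,ds\ge K\Bigr\}.
\]
Then $\QQ(\tau=r)\to1$ as $K\to\infty$.

Suppose that $U-\int a\,dt$ is a local martingale. The process $U-U_0-\int a\,dt$ stopped at $\tau$ is a bounded martingale. On the event $\{t<\tau\}\in\cH_t$, the increments of $U$ and of $U_{\cdot\wedge\tau}$ over $[t,t+\eps]$ differ by at most $\varpi(\eps)\one_{\{\tau\le t+\eps\}}$. Hence, on this event,
\[
\bigl|D^\eps U_t-\mathsf A^\eps(a\one_{[0,\tau]})_t\bigr|\le\Delta^\eps_t:=\eps^{-1}\EE\bigl[\varpi(\eps)\one_{\{t<\tau\le t+\eps\}}\mid\cH_t\bigr].
\]
By Jensen's inequality and Fubini's theorem, $\EE\int_0^r(\Delta^\eps_t)^pdt\le\eps^{1-p}\EE[\varpi(\eps)^p]\to0$. For rational $\eps\le\delta$ we also have $\Delta^\eps\le A^*$, where $A_t=\varpi(\delta)\one_{\{\tau\le t\}}$. Lemma~\ref{lem:max} gives
\[
(dt\otimes\QQ)\bigl(\limsup_\eps\Delta^\eps>\lambda\bigr)\le\EE\varpi(\delta)/\lambda ,
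\]
and the right side tends to $0$ with $\delta$. Together with \eqref{eq:avg}, this proves (a) and (b) on $\{t<\tau\}$. Let $K\to\infty$.

Conversely, suppose that $\int_0^r|D^{\eps_k}U-a|\,dt\to0$ in probability. Take $p=1$. For a stopping time $S\le\tau$, let $S_k=S\wedge\inf\{t:\int_0^t|D^{\eps_k}U-a|\,ds\ge1\}$. Then $\QQ(S_k=S)\to1$ and $\EE\int_0^{S_k}|D^{\eps_k}U-a|\,dt\to0$. Since $\{t<S_k\}\in\cH_t$,
\[
\EE\int_0^{S_k}D^{\eps_k}U_t\,dt=\frac1{\eps_k}\EE\Bigl[\int_{S_k}^{S_k+\eps_k}U_t\,dt-\int_0^{\eps_k}U_t\,dt\Bigr].
\]
The right side is within $2\EE\varpi(\eps_k)$ of $\EE[U_{S_k}-U_0]$. The process $U-U_0-\int a\,dt$ is bounded up to $\tau$, so in the limit $\EE[U_S-U_0-\int_0^Sa_t\,dt]=0$. As $S\le\tau$ was arbitrary, this process stopped at $\tau$ is a martingale.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffsign}]
Let $\eps<R-r$. Suppose first that $\int_0^Ra_t^2dt\le K$. Fix $t\le r$ with $\EE a_t^2<\infty$, and put
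\[
c_s=(a_s-a_t)\one_{(t,t+\eps]}(s),\qquad\Lambda=\exp\Bigl(-\int c_s\,dW_s-\frac12\int c_s^2\,ds\Bigr).
\]
We have $\int c_s^2ds\le2K+2\eps a_t^2$, and this bound is $\cH_t$-measurable. Hence $\EE[\Lambda\mid\cH_t]=1$. By Girsanov's theorem, under $\Lambda\,d\QQ$ the increment $U_{t+\eps}-U_t$ has law $\mathcal N(\eps a_t,\eps)$ given $\cH_t$. Set $\psi_\eps(z)=\sqrt{\pi/(2\eps)}\,(2\Phi(\sqrt\eps z)-1)$. The conditional Pinsker inequality gives
\[
|S^\eps_t-\psi_\eps(a_t)|^2\le\frac\pi{2\eps}\,\EE\bigl[|1-\Lambda|\bigm|\cH_t\bigr]^2
\le\frac\pi\eps\,\EE[-\log\Lambda\mid\cH_t]
=\frac\pi{2\eps}\,\EE\Bigl[\int_t^{t+\eps}|a_s-a_t|^2ds\Bigm|\cH_t\Bigr].
\]
The integral of the right side against $dt\otimes d\QQ$ tends to $0$, by continuity of translations. Also $|\psi_\eps(z)|\le|z|$ and $\psi_\eps(z)\to z$. Thus $\EE\int_0^r|S^\eps_t-a_t|^2dt\to0$.

In general, let $\tau=R\wedge\inf\{t:\int_0^ta_s^2ds\ge K\}$, and let $\widetilde S^\eps$ correspond to the drift $a\one_{[0,\tau]}$. The two increments over $[t,t+\eps]$ agree when $\tau>t+\eps$. So, on $\{t<\tau\}$,
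\[
|S^\eps_t-\widetilde S^\eps_t|^2\le\frac{2\pi}\eps\,\QQ(t<\tau\le t+\eps\mid\cH_t).
\]
Since $r+\eps<R$, this gives $\EE\int_0^{r\wedge\tau}|S^\eps_t-\widetilde S^\eps_t|^2dt\le2\pi\,\QQ(\tau<R)$, uniformly in $\eps$. By the first case,
\[
\limsup_{\eps\downarrow0}\EE\Bigl[1\wedge\int_0^r|S^\eps_t-a_t|^2dt\Bigr]\le(1+4\pi)\,\QQ(\tau<R).
\]
The right side tends to $0$ as $K\to\infty$.
\end{proof}

\section{Proofs of the Tweedie Formulae}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y$ as in Lemmas~\ref{lem:vers} and~\ref{lem:real}. We apply Theorem~\ref{thm:diff} to $U=N$ under $(\cF(X),\PP^y)$, where $D^\eps N=u^\eps$. A limit in (ii) is an a.e.\ limit along a subsequence, so it has a predictable version. Hence (ii) is equivalent to \eqref{eq:dec}, which is equivalent to (i) by Lemma~\ref{lem:real}.

Assume \eqref{eq:dec}. By Theorem~\ref{thm:diff}(a) and continuity in $\eps$, we have $u^\eps\to a$ a.e. Thus $a=u$, and Lemma~\ref{lem:real} gives (a) and (b).

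For $p\in[1,2)$, choose $\alpha\in(1-1/p,1/2)$. By Lemma~\ref{lem:vers}(1), $\eps^{1-p}\EE^y[\varpi(\eps)^p]\le C\eps^{1-p+\alpha p}\to0$, so Theorem~\ref{thm:diff}(b) applies. If $\EE^y\int_0^r|u_t|^2dt<\infty$, then $u^\eps=\mathsf A^\eps(u\one_{[0,r]})$ on $[0,r-\eps]$, because $L$ is a martingale. Then \eqref{eq:avg} completes the proof of (c).

For (d), evaluate all path functionals at $X'$. Let $\Gamma_k=\{1/k\le\rho\le k,\ |u|\le k\}$. By monotone convergence it suffices to treat the weight $\rho\one_{\Gamma_k}$. If $\EE\int_0^r\one_{\Gamma_k}|v|^2dt=\infty$, both sides of \eqref{eq:pyth} are infinite. Otherwise put $H=\rho u\one_{\Gamma_k}$, which is bounded and satisfies $PH=H$. Compute $\EE\int_0^r\langle H,dN\rangle$ once from Lemma~\ref{lem:vers}(3) and once from \eqref{eq:dec}. This gives $\EE\int_0^r\langle H,v-u\rangle\,dt=0$. Expanding $|v|^2=|u+(v-u)|^2$ yields \eqref{eq:pyth}.
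\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:targets}]
By Lemma~\ref{lem:noise}, $\EE[B_t-N_t\mid X]=0$ for all $t$, which gives the first claim. For the second, Lemma~\ref{lem:vers}(4) shows that $X-X_0-\int(b+\sigma u)\,dt=\int\sigma\,dL$ is a local martingale. Apply Theorem~\ref{thm:diff}(a) to $X-X_0$, and use Lemma~\ref{lem:vers}(2) and continuity in $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
\emph{Well-posedness and necessity.} Let $v$ be any bounded Borel feedback, such as $s^\eps(\cdot,\cdot,y)$. Under $\Pb$, the process
\[
Z^v_t=\exp\Bigl(\int_0^t\langle v_s,dN_s\rangle-\frac12\int_0^t|P_sv_s|^2ds\Bigr)
\]
is a martingale adapted to $\cF(X)$. Since $\sigma Pv=\sigma v$, the measure $Z^v_T\,d\Pb$ gives a weak solution of \eqref{eq:s2}. Given any other weak solution, remove the bounded shift $Pv$ by Girsanov's theorem. The result solves \eqref{eq:s}, so its state law is that of $\Pb$. The density of the inverse change of measure is the state functional $Z^v_T$. This proves uniqueness. In particular $\widehat\PP^{y,\eps}\ll\Pb$, so convergence in $d_r$ for all $r<T$ implies \eqref{AC}.

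\emph{The formula.} Assume \eqref{AC} and fix $r<R<T$. Let $Z$ be the density process of $\PP^y$ with respect to $\Pb$ in $\cF(X)$, on $[0,R]$. The two measures give $X_0$ the same law, so \eqref{eq:rep} reads $Z=1+\int\langle\xi,dB\rangle$ with $P\xi=\xi$. By Lemma~\ref{lem:noise}, the law of $B_{[0,t]}$ given $X$ is the same under both measures and depends only on $X_{[0,t]}$. Hence $Z$ is also the density process in $\cG$.

Under $\PP^y$ we have $\inf_{t\le R}Z_t>0$ a.s., so $a=\xi/Z$ satisfies $\int_0^R|a_t|^2dt<\infty$ a.s. By Girsanov's theorem for absolutely continuous measures \cite[Theorem III.3.11]{JS}, $W=B-\int a\,dt$ is a $(\cG,\PP^y)$-Brownian motion on $[0,R]$. The martingale $\int P\,dW=N-\int a\,dt$ is $\cF(X)$-adapted. Thus \eqref{eq:dec} holds, and $a=u$ by the proof of Theorem~\ref{thm:main}.

By Lemma~\ref{lem:noise}, $\Theta=\EE^y[\sgn(B_{t+\eps}-B_t)\mid X,B_{[0,t]}]$ is a function of $X_{[t,T]}$. By the same lemma, $B_{[0,t]}$ and $X$ are conditionally independent given $X_{[0,t]}$. With Lemma~\ref{lem:vers}(2), we obtain for a.e.\ $t$
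\[
\EE^y[\sgn(B_{t+\eps}-B_t)\mid\cG_t]=\EE^y[\Theta\mid\cF_t(X)]=\EE^y[\Theta\mid X_t]=\sqrt{2\eps/\pi}\;s^\eps_t .
\]
Theorem~\ref{thm:diffsign}, applied to each component of $B$, gives \eqref{eq:sign}.

\emph{Sufficiency.} Under $\PP^y$, It\^o's formula gives $\log Z_r=\int_0^r\langle u,dB\rangle-\frac12\int_0^r|u|^2dt$. For a bounded feedback $v$, it follows that
\[
\log\frac{Z^v_r}{Z_r}=\int_0^r\langle P_tv_t-u_t,dW_t\rangle-\frac12\int_0^r|P_tv_t-u_t|^2dt .
\]
Note that $|Pv-u|\le|v-u|$. Along any family of $v$ for which $\int_0^r|v-u|^2dt\to0$ in $\PP^y$-probability, we therefore have $Z^v_r/Z_r\to1$ in $\PP^y$-probability. Consequently
\begin{equation}\label{eq:tv}
d_r(Z^v_T\,\Pb,\PP^y)=\EE^y\bigl[(1-Z^v_r/Z_r)^+\bigr]\longrightarrow0 .
\end{equation}
Take $v=s^\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
The excess loss equals $\EE\int_0^r|v^\eps-s^\eps|^2(t,X_t,Y)\,dt$. Every sequence $\eps\downarrow0$ thus has a subsequence along which $\EE^y\int_0^r|v^\eps_t-s^\eps_t|^2dt\to0$ for a.e.\ $y$. Apply \eqref{eq:sign}, then \eqref{eq:tv}, and then dominated convergence in $y$.
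\end{proof}

\section{Proof of Theorem~\ref{thm:qa}}\label{app:qa}

\subsection{The Quasianalytic Case}

Let $\sigma^1,\dots,\sigma^d$ be the columns of $\sigma$. On $\RR^{1+n}$ define
\[
V_0=\partial_t+\Bigl(b-\frac12\sum_i(D_x\sigma^i)\sigma^i\Bigr)\cdot\nabla_x,\qquad V_i=\sigma^i\cdot\nabla_x\quad(1\le i\le d).
\]
Then $\bar X_t=(t,X_t)$ solves $d\bar X=V_0\,dt+\sum_iV_i\circ dB^i$. Let $\mathfrak L$ be the Lie algebra generated by $V_0,\dots,V_d$. Its elements are of class $C^{\sw}$.

The \emph{orbit} of a point is the set reached from it by composing the flows of the $V_i$, in either time direction. By \cite[Theorem 4.1]{Sus}, orbits are connected immersed submanifolds. Their tangent spaces form the smallest distribution that contains the $V_i$ and is invariant under their flows. By uniqueness for ordinary differential equations, a smooth field that is tangent to all orbits has each of its integral curves in a single orbit.

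Fix $x$ such that $(X,B)$ is a solution from $x$ under $\PP_x$. Let $\cO$ be the orbit of $(0,x)$, and let $m=\dim\cO$.

\emph{Step 1: the tangent space at $z$ to the orbit of $z$ is $\mathfrak L(z)$.} This is Nagano's argument. Brackets of tangent fields are tangent, so it suffices to show that the flows preserve the distribution $\mathfrak L$. Let $\dot z_s=V_i(z_s)$ and $\dot\lambda_s=-DV_i(z_s)^\top\lambda_s$, with $\lambda_0\perp\mathfrak L(z_0)$. For $U\in\mathfrak L$, the function $f_U(s)=\langle\lambda_s,U(z_s)\rangle$ is of class $C^{\sw}$, and $f_U'=f_{[V_i,U]}$. So $f_U$ is flat at $0$ and vanishes identically. The flow thus transports the annihilator of $\mathfrak L$ into itself in both time directions, which proves the invariance.

\emph{Step 2: $\bar X$ does not meet $F=\{z:\dim\mathfrak L(z)<m\}$.} The set $F$ is closed, and by Step 1 it is a union of orbits. Let $\chi\in C_c^\infty$ equal $1$ on a large ball. The Stratonovich equation with fields $\chi V_i$ generates a flow of diffeomorphisms $\phi_t$, and $\phi_t^{-1}(z)$ is continuous in $(t,z)$. For fixed $t$, the point $\phi_t^{-1}(z)$ has the law of the time-$t$ solution from $z$ of the equation with fields $-\chi V_i$ \cite[Section V.2]{IW}.

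By the support theorem \cite[Section VI.8]{IW}, that solution lies a.s.\ in the closure of the trajectories driven by piecewise constant controls. These stay in the orbit of $z$. Hence $\phi_t^{-1}(z)\in F$ a.s.\ for $z\in F$. Using a countable dense set of $(t,z)$, we get $\phi_t^{-1}(F)\subset F$ for all $t$, a.s. Since $(0,x)\notin F$, it follows that $\phi_t(0,x)\notin F$ for all $t$. This process equals $\bar X$ until it leaves the ball, and the ball is arbitrary.

\emph{Step 3: $\bar X$ is a diffusion on the manifold $\cO$ up to time $T$.} The equation restricted to $\cO$ has a maximal solution. If its lifetime $\zeta$ is finite, it leaves every compact subset of $\cO$ as $t\uparrow\zeta$ \cite[Section V.1]{IW}. By pathwise uniqueness it equals $\bar X$ on $[0,\zeta)\cap[0,T]$.

Suppose that $\zeta\le T$, and put $z=\bar X_\zeta$. By Step 2 there are $U_1,\dots,U_m\in\mathfrak L$ that are linearly independent at $z$. Take a small disc $D$ through $z$ that is complementary to their span. For small $\delta$, the map $\Psi(s,c)=e^{s_1U_1}\circ\dots\circ e^{s_mU_m}(c)$ is a diffeomorphism from $(-\delta,\delta)^m\times D$ onto a neighborhood of $z$. Each plaque $\Psi(\cdot,c)$ lies in one orbit. The plaques lying in $\cO$ are disjoint open subsets of $\cO$, since they have dimension $m$.

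Just before $\zeta$, the path lies in this neighborhood and is continuous in $\cO$. It therefore stays in one plaque, which must be the plaque through $z$. The path then converges to $z$ in the topology of $\cO$, a contradiction. So $\zeta>T$ a.s.

\emph{Step 4: domination.} Since $V_0t=1$, the time coordinate is a submersion on $\cO$. The slice $\cO\cap\{t=T\}$ is thus a manifold of dimension $m-1$. Let $\nu$ be its Riemannian volume, or counting measure if $m=1$. This measure is $\sigma$-finite.

Start the diffusion on $\cO$ at a point with time coordinate $r<T$, and kill it at its lifetime. Let $\pi_t$ be its subprobability law when the time coordinate equals $t$. Put $\mathcal A=V_0+\frac12\sum_{i\ge1}V_i^2$. For $f\in C_c^\infty(\cO\cap\{t>r\})$, It\^o's formula gives $\pi_t(f)=\int_r^t\pi_s(\mathcal Af)\,ds$. Thus $t\mapsto\pi_t(f)$ is continuous, and $\pi=\int_r^\infty\pi_t\,dt$ solves $\mathcal A^*\pi=0$ on $\cO\cap\{t>r\}$.

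In a chart, $\mathcal A^*=\frac12\sum_{i\ge1}V_i^2-V_0+\sum_{i\ge1}c_iV_i+c$ with smooth $c_i$ and $c$. By Step 1, these fields and their brackets span every tangent space of $\cO$. So $\mathcal A^*$ is hypoelliptic \cite[Theorem 1.1]{Hor}, and $\pi$ has a smooth density $h$ in each chart $(t,q)$. For $f$ supported in the chart, $\pi_t(f)=\int f(t,q)h(t,q)\,dq$ for a.e.\ $t$, and then for all $t$ by continuity. Hence $\pi_T\ll\nu$.

By Step 3 and the Markov property, $\nu$ dominates $\PP_x(X_T\in\cdot\mid\cF^0_r(X))$ a.s. Lemma~\ref{lem:dom} gives \eqref{AC}.\qed

\subsection{The Non-Quasianalytic Case}

We place a dense family of small boxes in space-time, which the Brownian graph is likely to avoid. The coordinate $X^2$ records, one digit per box, on which side the path has passed.

\emph{Bump functions.} We use \cite[Theorem 1.3.5]{HorBook}. Let $\alpha_0\ge\alpha_1\ge\dots>0$ have finite sum $\delta$. Then the convolution $\varphi$ of the uniform densities on the intervals $[0,\alpha_k]$ is smooth, and $|\varphi^{(k)}|\le2^k/(\alpha_0\cdots\alpha_k)$. This probability density is log-concave with support $[0,\delta]$, so it is positive exactly on $(0,\delta)$.

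Put $\ell_k=k!\,\sw_k$. The ratios $\ell_{k-1}/\ell_k$ decrease, and they are summable because the class is not quasianalytic. Take $\alpha_k=\min(\alpha_0,\ell_{k-1}/\ell_k)$ for $k\ge1$. Then $|\varphi^{(k)}|\le C(\alpha_0)2^k\ell_k$, and $\delta\to0$ as $\alpha_0\to0$.

\emph{Construction.} Let $(t_j,x_j)_{j\ge1}$ be dense in $(0,T)\times\RR$. Choose bump functions $\varphi_j$ with supports $[0,\delta_j]$, where $\delta_j<\min(2^{-j},T-t_j)$. Since $B_{t_j}\ne x_j$ a.s., we can take $\delta_j$ so small that the graph of $B$ meets
\[
O_j=(t_j,t_j+\delta_j)\times(x_j,x_j+\delta_j)
\]
with probability at most $2^{-j}\eta$. Let $E$ be the closed set of paths whose graphs avoid every $O_j$. Then $\PP(E)\ge1-\eta$.

Define $g_j(t,x)=\varphi_j(t-t_j)\int_{-\infty}^{x-x_j}\varphi_j(z)\,dz$. Log-convexity gives $\ell_k\ell_l\le\ell_{k+l}$, so $|\partial^\alpha g_j|\le C_j2^{|\alpha|}\ell_{|\alpha|}$ for all multi-indices $\alpha$. Choose $0<c_j\le2^{-j}/C_j$ with $c_{j+1}\le c_j/3$, and put $g=\sum_jc_jg_j$. Then $|\partial^\alpha g|\le2^{|\alpha|}\ell_{|\alpha|}$ on $\RR^2$, as required.

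\emph{$Y$ is injective on $E$.} We have $Y=\sum_jc_j\beta_j$, where $\beta_j=\int_0^Tg_j(t,B_t)\,dt$. A path in $E$ passes either above $O_j$, in which case $\beta_j=1$, or below it, in which case $\beta_j=0$. So $Y$ maps $E$ into the Cantor set $\mathcal C=\{\sum_jc_je_j:e_j\in\{0,1\}\}$. Because $c_{j+1}\le c_j/3$, the set $\mathcal C$ is Lebesgue null and its points have unique digits. The region between the graphs of two distinct continuous paths contains some $O_j$. Two distinct paths in $E$ therefore have different values of some $\beta_j$.

\emph{$E=\{Y\in\mathcal C\}$ a.s.} Write $B_t=B^\circ_t+t\,\Xi$, where $\Xi=B_T/T$ is independent of the bridge $B^\circ$. For fixed $B^\circ$, the variable $Y$ is a $C^1$ function of $\Xi$, with derivative $\int_0^Tt\,\partial_xg(t,B_t)\,dt$. We have $\partial_xg\ge0$ everywhere and $\partial_xg>0$ on each $O_j$, so this derivative is positive off $E$. The preimage of a null set under a $C^1$ function of one variable meets the noncritical points in a null set. Thus $\PP(E^c,\,Y\in\mathcal C)=0$.

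For a.e.\ $y\in\mathcal C$, the law $\PP^y$ is therefore carried by $E\cap\{Y=y\}$, which is a single path. For a.e.\ such $y$, this path has the almost sure properties of Brownian motion: it has infinite variation on every interval and no finite right derivative at any point. A deterministic semimartingale has finite variation, so there is no realization. Finally, for a.e.\ $t$ we have $u^\eps_t=(B_{t+\eps}-B_t)/\eps$, which has no finite limit.\qed

\section{Proof of Theorem~\ref{thm:fail}}

At each scale, the observation names a short time window. With small probability, that window carries a very large increment. The mean increment is then large, although the typical increment is not.

\emph{The model.} Let $T=1$. Take $(X^1,X^2)$ from \eqref{eq:ex}, driven by $B^1$, with $\eta=1/2$ and with $E$ and $\mathcal C$ as in Appendix~\ref{app:qa}. Let $X^3=\int\theta(t)\,dB^2_t$, where $\theta$ is smooth, zero on $[0,1/2]$ and positive afterwards. Note that $N^1=B^1$.

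For $j\ge1$, let $p_j=2^{-j}$, and choose increasing integers $m_j\ge[p_j(1-\Phi(p_j^{-3}))]^{-1}$. Divide $I_j=[2^{-j-2},2^{-j-1}]$ into $2m_j$ intervals of equal length $\eps_j$. Call the even-numbered ones \emph{windows}. Let $\xi_{j,i}$, for $1\le i\le m_j$, be the increment of $B^1$ over the $i$th window, divided by $\sqrt{\eps_j}$.

The Gaussian variable $X^3_1$ is independent of $B^1$. By Borel maps, extract from it mutually independent variables $\gamma_j\sim\mathrm{Bernoulli}(p_j)$ and $k_j$ uniform on $\{1,\dots,m_j\}$. Set
\[
\kappa_j=\operatorname*{arg\,max}_i\xi_{j,i}\ \text{ if }\gamma_j=1,\qquad\kappa_j=k_j\ \text{ if }\gamma_j=0 .
\]
On $E$, let $Y\in[0,1]$ be an injective Borel code of $(\kappa_j)_j$. Off $E$, let $Y=-1$. We know that $E=\{X^2_1\in\mathcal C\}$ a.s. On $E$, the path $B^1$ is a Borel function of $X^2_1$, by injectivity and the Lusin--Souslin theorem. Hence $Y=G(X_1)$ a.s.\ for a Borel $G$.

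\emph{Condition \eqref{AC}.} Let $r<1$. Given $B^1$ and $X^3_{[0,r]}$, the variable $X^3_1$ is a nondegenerate Gaussian. So the conditional law of $(\gamma_j,k_j)_j$ is equivalent to its unconditional law. Since $\sum_jp_j<\infty$, the sequence $(\kappa_j)$ arises from $(k_j)$ by overwriting finitely many entries. Its conditional law is thus dominated by the product of the uniform laws. Adding an atom at $-1$, we can apply Lemma~\ref{lem:dom} with $V=Y$.

\emph{A lower bound for the regression function.} Fix $j\ge3$ and drop it from $p,m,\eps,\xi,\gamma,\kappa$. Let $v_t$ be the first component of $u^\eps(t,X_t,Y)$. Let $s$ be the left endpoint of window $\kappa$. For $\lambda\in[1/2,1]$, put
\[
t_\lambda=s-(1-\lambda)\eps,\qquad\zeta=(B^1_{t_\lambda+\eps}-B^1_{t_\lambda})/\sqrt\eps,\qquad\xi^*=\max_{i<\kappa}\xi_i ,
\]
with $\xi^*=-\infty$ if $\kappa=1$. Let $\cK$ be generated by the whole sequence $(\kappa_i)_i$ and by $B^1$ stopped at $t_\lambda$. Then $\xi^*$ is $\cK$-measurable. Up to time $1/2$, the processes $X$ and $B^1$ generate the same filtration. Applying Lemma~\ref{lem:vers}(2) at each of the finitely many values of $t_\lambda$, we get for a.e.\ $\lambda$
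\begin{equation}\label{eq:bayes}
\sqrt\eps\,v_{t_\lambda}=\frac{\EE[\one_E\,\zeta\mid\cK]}{\PP(E\mid\cK)}\qquad\text{a.s.\ on }E .
\end{equation}

Write $\zeta=\lambda\xi_\kappa+\zeta'$. For each fixed window, the corresponding $\zeta'$ is $\mathcal N(0,1-\lambda^2)$. It is independent of all window increments, the path before $t_\lambda$ and $X^3_1$, taken together. Hence $\EE[|\zeta'|\mid\cK]\le1$. Given $\gamma=0$, the variable $\xi_\kappa$ is standard normal and independent of $\cK$. Given $\gamma=1$, we have $\xi_\kappa\ge\xi^*$. Therefore, on $\{\xi^*\ge0\}$,
\begin{equation}\label{eq:lower}
\EE[\one_E\,\zeta\mid\cK]\ge\tfrac12\,\xi^*\,\PP(E,\gamma=1\mid\cK)-2 .
\end{equation}
By the choice of $m$,
\[
\PP(\xi^*<p^{-3})\le p+\frac1m\sum_{i=1}^m\Phi(p^{-3})^{i-1}\le2p .
\]

It remains to control the event $D=\{\PP(E,\gamma=1\mid\cK)\le p^2\}$. Write $\PP_{(i)}=\PP(\,\cdot\mid\gamma=i)$. Since $D\in\cK$, we have $\PP_{(1)}(D\cap E)\le p$. To transfer this bound to $\PP$, let $\cK^+$ be generated by $\cK$ and the increments of $B^1$ after $I_j$. On the $\sigma$-field generated by $B^1$ and $(\kappa_i)_i$, the density of $\PP_{(1)}$ with respect to $\PP_{(0)}$ is $m\one_{\{\xi_\kappa=\max_i\xi_i\}}$. On $\cK^+$ it is therefore
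\[
w=m\int_{\Phi(\xi^*)}^1z^{m-\kappa}\,dz\ge1-\Phi(\xi^*)^m .
\]
If $\kappa=1$, then $w=1$. If $\kappa\ge2$, then $w\ge1-\Phi(\xi^*)^{\kappa-1}$, and this lower bound is uniform on $(0,1)$ under $\PP_{(0)}$ given $\kappa$. So $\PP_{(0)}(w<c)\le c$ for $0<c\le1$. For $A\in\cK^+$ this gives $\PP_{(0)}(A)\le c+\PP_{(1)}(A)/c$. Optimizing in $c$, we find $\PP(A)\le2\sqrt{\PP_{(1)}(A)}$.

By martingale convergence, there are events $E_j$, determined by the increments of $B^1$ after $I_j$, such that $e_j=\PP(E\triangle E_j)\to0$. Also $\PP_{(1)}(E\triangle E_j)=e_j$, because $\gamma$ is independent of $B^1$. Taking $A=D\cap E_j$ yields
\[
\PP(D\cap E)\le e_j+2\sqrt{p+e_j}.
\]
Combining these estimates with \eqref{eq:bayes} and \eqref{eq:lower}, we obtain for a.e.\ $\lambda\in[1/2,1]$
\[
\PP\bigl(E,\ \sqrt\eps\,v_{t_\lambda}<2^{j-1}-2\bigr)\le q_j:=2p_j+e_j+2\sqrt{p_j+e_j}\longrightarrow0 .
\]
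Now apply Fubini's theorem and Markov's inequality. On $E$, outside an event of probability at most $4q_j$, the bound $\sqrt\eps\,v_{t_\lambda}\ge2^{j-1}-2$ holds for a set of $\lambda$ of measure at least $1/4$. There,
\[
\int_0^{1/4}v_t^2\,dt\ge\int_{1/2}^1\eps\,v_{t_\lambda}^2\,d\lambda\ge\tfrac14(2^{j-1}-2)^2 .
\]
Pass to a subsequence with $\sum_jq_j<\infty$. By the Borel--Cantelli lemma, $\int_0^{1/4}v_t^2dt\to\infty$ a.s.\ on $E$. This therefore holds $\PP^y$-a.s.\ for a.e.\ $y\ne-1$, a set of probability $\PP(E)\ge1/2$.

\emph{Singularity of the sampler.} Fix such a $y$, and regard $v$ as a functional of the state path. By Theorem~\ref{thm:sign}, under $\PP^y$ we have $X^1=W+\int u^1\,dt$ with $\int_0^{1/4}|u_t|^2dt<\infty$ a.s. Under $\QQ_j$ we have $X^1=W'+\int v\,dt$. Here $W$ and $W'$ are Brownian motions under the respective measures. For $K>0$, set
\[
\tau=\tfrac14\wedge\inf\Bigl\{t:\int_0^tv_s^2\,ds\ge K\Bigr\},\qquad J=\int_0^\tau v_t\,dX^1_t,\qquad
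A=\Bigl\{\int_0^\tau v_t^2\,dt=K,\ J\le K/2\Bigr\}.
\]
We always have $\int_0^\tau v_t^2dt\le K$. One version of $J$ serves both measures, as one sees by approximating $v\one_{[0,\tau]}$ by elementary processes in $L^2(dt\otimes d(\PP^y+\QQ_j))$.

Under $\QQ_j$, the event $A$ forces $\int_0^\tau v\,dW'\le-K/2$. So $\QQ_j(A)\le4/K$ by Chebyshev's inequality. Under $\PP^y$, the integral $\int_0^{1/4}v_t^2dt$ is finite a.s., by Jensen's inequality and Lemma~\ref{lem:vers}. The Chebyshev and Cauchy--Schwarz inequalities then give
\[
\PP^y(A^c)\le\PP^y\Bigl(\int_0^{1/4}v_t^2\,dt<K\Bigr)+\frac{16}K+\PP^y\Bigl(\int_0^{1/4}|u_t|^2dt>\frac K{16}\Bigr).
\]
Let $j\to\infty$ along the subsequence, and then $K\to\infty$. We conclude that $d_{1/4}(\QQ_j,\PP^y)\to1$.\qed

\end{document}
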